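# A Single-Mode Proof of the Sensitivity Trade-offs for Networks with a String Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the $\mathscr H_\infty$-norm limitation and the Bode integral relation of Pates and Yamamoto for strings of identical agents with rational dynamics. The modal components of the sensitivity function have imaginary parts of the same sign, so any one of them gives a lower bound. At a double imaginary axis pole the limitation then follows by completing a square. The constant originally stated for this case can fail when the leading Laurent coefficient lies in $(0,1)$. We prove a corrected bound, which implies the original one for all other values of that coefficient and is asymptotically sharp.

## I. Introduction

A compensator for a network has to keep working as agents are added, and this requirement creates trade-offs that are absent from a single feedback loop. Pates and Yamamoto [1] identified two of them for a string of $N$ agents, each with plant $P(s)$ and compensator $C(s)$. Both concern the local sensitivity function

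$$S_N(s)=\left[(I+P(s)C(s)L_N)^{-1}\right]_{1,1},$$

where $L_N$ is the grounded Laplacian of the string.

Here we derive both from one observation. Since $L_N$ is symmetric and positive definite, $S_N$ is a weighted average of the scalar sensitivity functions $1/(1+\lambda PC)$, with $\lambda$ running over its eigenvalues. The imaginary parts of these functions cannot cancel, so for a lower bound all but one of them can be discarded.

The ingredients are familiar. The sign property is the classical Herglotz–Nevanlinna property of a diagonal entry of a resolvent. Eigenvector expansions have been used to estimate $\mathscr H_\infty$-norms of platoons, for example by Hao and Barooah [2]. The use of a small eigenvalue to show that long strings with three or more integrators are unstable goes back at least to Barooah and Hespanha [3]; see also [4]. Our contribution is to show that one mode gives the norm limitation of [1] with the best constant.

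*1) $\mathscr H_\infty$-norm Limitations:* The main result of [1], its Theorem 1, concerns a closed right half plane pole $p$ of $PC$, with multiplicity $m$ and Laurent coefficients $a_k$. It states that $\sup_N\|S_N\|_\infty=\infty$ if $\operatorname{Re}p>0$ or $m\ge3$, and that

$$\sup_{N\in\mathbb N}\|S_N\|_\infty\ge\frac{4}{\pi\,|a_{-1}\sqrt{a_{-2}}|}\tag{1}$$

if $\operatorname{Re}p=0$ and $m=2$. For a simple imaginary axis pole its bound is zero, and there is nothing to prove.

The proof in [1], which is the only one we know of, obtains the first claim from the density of the eigenvalues of the matrices $L_N$ in $(0,4)$. For (1) it starts from a closed form for $S_N$ that Yamamoto and Smith [5] found by iterating Möbius transformations. It expands a root of a quadratic equation to second order, and then follows that expansion through the $2N$th and $(2N+1)$th powers of the root, where the leading terms of a denominator cancel. Our proof needs one eigenvector, and uses neither the closed form nor these expansions.

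The inequality (1) needs a correction, because rescaling time changes its right side and not its left. For a double imaginary axis pole we prove in Section III-A that

$$\liminf_{N\to\infty}\|S_N\|_\infty\ge\frac{4\sqrt{|a_{-2}|}}{\pi\,|\operatorname{Re}a_{-1}|},\tag{2}$$

and that the left side is infinite unless $a_{-2}$ is real and positive. This gives (1) whenever $a_{-2}\notin(0,1)$. For each $a_{-2}\in(0,1)$, Section III-C gives a counterexample to (1). It also shows that the factor $4/\pi$ in (2) cannot be increased.

*2) Bode Integral Relations:* The second result of [1] is that $\ln|S_N(j\omega)|$ integrates to zero for every $N$. It assumes that $PC$ has relative degree at least two, and that $1/(1+kPC)$ is stable for all $k\in(0,4)$. (A network Bode integral for other multi-agent models appears in [6].) The proof in [1] writes $S_N$ as a ratio of determinants, uses the spectra of two families of matrices, and applies the multivariable integral relation of [7]. In Section III-B we note that the sign property rules out open right half plane zeros of $S_N$, after which Bode's scalar argument applies.

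## Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb C_+=\{s:\operatorname{Re}s>0\}$, and $\overline{\mathbb C}_+$ for the closure of $\mathbb C_+$. The real rational functions, proper or not, form the set $\mathscr R$. For $F\in\mathscr R$ we put $\|F\|_\infty=\sup_{s\in\mathbb C_+}|F(s)|$, which is infinite if $F$ has a pole in $\mathbb C_+$. We write $F\in\mathscr H_\infty$ when this quantity is finite.

## II. Problem Description

The model is that of [1]. Given $P,C\in\mathscr R$, let $G=PC$ be the loop gain. Let $B_N$ be the $N\times N$ matrix with $1$ on the diagonal, $-1$ on the superdiagonal and $0$ elsewhere, and let $L_N=B_N^TB_N$. Thus

$$(L_Nx)_i=2x_i-x_{i-1}-x_{i+1},\qquad\text{with }x_0:=x_1,\quad x_{N+1}:=0.$$

The function

$$S_N(s)=\left[(I+G(s)L_N)^{-1}\right]_{1,1}$$

describes how the agent at the free end of the string responds to a disturbance on its own output. The problem is to find the constraints that $G$ places on the family $(S_N)_{N\in\mathbb N}$.

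## III. Results

### A. $\mathscr H_\infty$-norm Limitations

The following is the corrected and strengthened form of [1, Theorem 1].

**Theorem 1.** *Suppose that $G\in\mathscr R$ has a pole $p\in\overline{\mathbb C}_+$ of multiplicity $m$, and write $G(s)=\sum_{k\ge-m}a_k(s-p)^k$ near $p$.*

*(a) If $p\in\mathbb C_+$, or $m\ge3$, or $m=2$ and $a_{-2}\notin(0,\infty)$, then $S_N$ has a pole in $\mathbb C_+$ for all sufficiently large $N$. In particular $\sup_N\|S_N\|_\infty=\infty$.*

*(b) If $p\in j\mathbb R$ and $m=2$, then*

$$\liminf_{N\to\infty}\|S_N\|_\infty\ge\frac{4\sqrt{|a_{-2}|}}{\pi\,|\operatorname{Re}a_{-1}|},$$

*where the right side is read as $\infty$ if $\operatorname{Re}a_{-1}=0$.*

The proof evaluates $S_N$ only at points tending to $p$, so (b) describes a peak that forms next to the pole. We first revisit the two examples of [1].

**Example 1.** The platoon model

$$G(s)=\frac{2s+1}{s^2(0.1s+1)(0.05s+1)}$$

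has $a_{-2}=1$ and $a_{-1}=2-0.1-0.05=37/20$ at the origin ([1] reports $7/4$). The bound in (b) is $80/(37\pi)\approx0.69$.

**Example 2.** The loop gain $G(s)=(s+1)^4/(s^2+1)^2$ has $a_{-2}=1$ and $a_{-1}=2-j$ at $p=j$. The bound in (b) is $2/\pi\approx0.64$, whereas (1) gives $4/(\pi\sqrt5)\approx0.57$.

*Proof of Theorem 1.* We isolate one mode of $S_N$, and then read off (a) and (b) from it.

*Stage 1: One mode.* Let $\theta=\pi/(4N+2)$ and $v_i=\cos((2i-1)\theta)$. Then $v_0=v_1$, $v_{N+1}=0$ and $v_{i-1}+v_{i+1}=2v_i\cos2\theta$. Hence $(v_1,\dots,v_N)$ is an eigenvector of $L_N$ with eigenvalue $t^2$, where $t=2\sin\theta$. Its squared length is

$$\frac N2+\frac{\sin4N\theta}{4\sin2\theta}=\frac{2N+1}{4}=\frac{\pi}{8\theta}.$$

Normalise this vector and take it as the first member of an orthonormal eigenbasis of $L_N$. Let $\lambda_k>0$ be the eigenvalue of the $k$th basis vector, and $w_k$ the square of its first entry. Then

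$$S_N=\sum_{k=1}^N\frac{w_k}{1+\lambda_kG},\qquad w_k\ge0,\qquad\sum_{k=1}^Nw_k=1.\tag{3}$$

Here $\lambda_1=t^2$ and $w_1=8\theta\cos^2\theta/\pi>0$, so

$$t\to0\quad\text{and}\quad\frac{w_1}{t}\to\frac4\pi\qquad\text{as }N\to\infty.\tag{4}$$

The $k$th term of (3) has imaginary part $-w_k\lambda_k\operatorname{Im}G/|1+\lambda_kG|^2$. No two of these have opposite signs, and therefore

$$|S_N(s)|\ge\left|\operatorname{Im}\frac{w_1}{1+t^2G(s)}\right|>0\qquad\text{whenever }G(s)\in\mathbb C\setminus\mathbb R.\tag{5}$$

*Stage 2: Proof of (a).* Choose $c$ with $c^m=-a_{-m}$. If $p\in j\mathbb R$, choose it with $\operatorname{Re}c>0$. This is possible because for $m\ge3$ consecutive roots are separated by an angle less than $\pi$, and for $m=2$ the roots are imaginary only when $a_{-2}>0$. As $N\to\infty$,

$$1+t^2G(p+t^{2/m}z)\longrightarrow1+a_{-m}z^{-m}$$

uniformly for $z$ near $c$. The limit has an isolated zero at $c$. By Hurwitz's theorem, for all large $N$ the left side has a zero $z_N$, with $z_N\to c$. The point $p+t^{2/m}z_N$ then lies in $\mathbb C_+$ for all large $N$. The only denominators in (3) that vanish there are those with $\lambda_k=t^2$, and their total weight is at least $w_1>0$. So this point is a pole of $S_N$.

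*Stage 3: Proof of (b).* Write $a=a_{-2}$ and $b=a_{-1}$. By (a) we may assume $a>0$. Completing the square gives

$$G(p+1/u)=\frac{(2au+b)^2}{4a}+O(1)\qquad\text{as }u\to\infty.$$

Fix $\beta>|\operatorname{Re}b|$, and define $u_N$ by

$$2au_N+b=\beta+\frac{2j\sqrt a}{t}.$$

Then $u_N\to\infty$ and $\operatorname{Re}u_N>0$, so $s_N=p+1/u_N$ lies in $\mathbb C_+$. Moreover

$$1+t^2G(s_N)=1+\left(j+\frac{\beta t}{2\sqrt a}\right)^2+O(t^2)=\frac{j\beta t}{\sqrt a}+O(t^2).$$

In particular $G(s_N)$ is not real for large $N$, and (4) and (5) give

$$\liminf_{N\to\infty}\|S_N\|_\infty\ge\liminf_{N\to\infty}|S_N(s_N)|\ge\frac{4\sqrt a}{\pi\beta}.$$

Now let $\beta$ decrease to $|\operatorname{Re}b|$. ∎

### B. Sensitivity Integral Relations

The relations (3) and (5) also give [1, Theorem 2], with its hypotheses and conclusions unchanged.

**Theorem 2.** *Suppose that $G\in\mathscr R$ and that $1/(1+kG)\in\mathscr H_\infty$ for every $k\in(0,4)$. Then every $S_N$ belongs to $\mathscr H_\infty$. If also $G$ has relative degree at least two, then*

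$$\int_0^\infty\ln|S_N(j\omega)|\,d\omega=0\qquad\text{for every }N\in\mathbb N.$$

*Proof.* We show that $S_N$ has neither poles nor zeros in $\mathbb C_+$, and then integrate its logarithm.

*Step 1.* For real $x\ne0$, with $x_{N+1}=0$,

$$x^T(4I-L_N)x=2x_1^2+\sum_{i=1}^N(x_i+x_{i+1})^2>0.$$

So every $\lambda_k$ lies in $(0,4)$, and (3) gives $S_N\in\mathscr H_\infty$ for all $N$. By Theorem 1(a), $G$ has no pole in $\mathbb C_+$.

Let $s\in\mathbb C_+$. If $G(s)$ is not real, then $S_N(s)\ne0$ by (5). If $G(s)$ is real, then $k\mapsto1+kG(s)$ equals $1$ at $k=0$ and has no zero in $(0,4)$. It is therefore positive on that interval, and $S_N(s)>0$ by (3).

*Step 2.* If $G(s)=O(s^{-2})$ at infinity, then $S_N(s)=1+O(s^{-2})$ by (3). Hence $\log S_N$ has an analytic branch in $\mathbb C_+$ that is $O(s^{-2})$ at infinity. As in Bode's classical argument (see [7]), integrate this branch around a large right half disc, indented at the finitely many zeros of $S_N$ on $j\mathbb R$. An arc of radius $R$ contributes $O(1/R)$, and an indentation of radius $\rho$ contributes $O(\rho|\ln\rho|)$. Cauchy's theorem thus gives $\int_{-\infty}^\infty\log S_N(j\omega)\,d\omega=0$. Take real parts and use that $|S_N(j\omega)|$ is even. ∎

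### C. Sharpness of the Norm Bound

The proofs above do not depend on this subsection. Its purpose is to show that (1) had to be changed, and that the factor $4/\pi$ in (2) is optimal. Both facts follow from an upper bound for one family of loop gains.

**Proposition 1.** *Let $a,\epsilon>0$ and*

$$G(s)=\frac{a}{s^2}+\frac{\epsilon\sqrt a}{s}+\frac{\epsilon^2-1}{4}.$$

*Then for every $\delta\in(0,\pi/2]$,*

$$\sup_{N\in\mathbb N}\|S_N\|_\infty\le\max\left\{\frac4{\sin\delta},\ 3+\frac{4}{(\pi-\delta)\epsilon}\right\}.$$

For this family the right side of (2) is $4/(\pi\epsilon)$. Letting first $\epsilon$ and then $\delta$ tend to zero, we find for each fixed $a$ that

$$\lim_{\epsilon\to0}\ \epsilon\sup_{N\in\mathbb N}\|S_N\|_\infty=\frac4\pi.$$

So (2) is asymptotically sharp. The right side of (1) is $4/(\pi\epsilon a)$, and hence for each $a\in(0,1)$ the inequality (1) fails when $\epsilon$ is small enough.

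**Example 3.** Take $\epsilon=1$ and $a=1/9$, so that $G(s)=(3s+1)/(9s^2)$. With $\delta=\pi/2$, Proposition 1 gives $\sup_N\|S_N\|_\infty\le3+8/\pi<6$. The right side of (1) is $36/\pi>11$.

The discrepancy comes from the expansion of $1/G$ in [1], where the cubic coefficient should have $a_{-2}^2$ in its denominator in place of $a_{-2}$. With that repair, the calculation there leads to $4\sqrt{|a_{-2}|}/(\pi|a_{-1}|)$, a bound which (2) always implies. The slip has no effect when $a_{-2}=1$, as in both examples of [1].

*Proof of Proposition 1.* Put $n=2N+1$, $y=\epsilon+2\sqrt a/s$ and $\zeta=(y-1)/(y+1)$. Then $G=(y^2-1)/4=\zeta/(1-\zeta)^2$. For the vector with entries $x_i=\zeta^{i-1}-\zeta^{n-i}$, substitution shows that $(I+GL_N)x$ has first entry $(1+\zeta^n)/(1-\zeta)$ and all other entries zero. This verifies the closed form of [5],

$$S_N=\frac{(1-\zeta)(1-\zeta^{n-1})}{1+\zeta^n}=1-\zeta-\frac{(1-\zeta^2)\zeta^{n-1}}{1+\zeta^n}.\tag{6}$$

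Fix $s\in\mathbb C_+$. Then $\operatorname{Re}y>\epsilon$, and $\zeta=re^{j\phi}$ with $0\le r<1$ and $|\phi|\le\pi$ (take $\phi=0$ if $r=0$). In the spirit of [5, Lemma 2], we distinguish cases by how far $\zeta^n$ has rotated.

If $n|\phi|\le\pi-\delta$, then $|1+\zeta^n|\ge\sin\delta$, and the first expression in (6) gives $|S_N(s)|\le4/\sin\delta$.

If $n|\phi|>\pi-\delta$, we use $|1+\zeta^n|\ge1-r^n\ge nr^{n-1}(1-r)$. From $y=(1+\zeta)/(1-\zeta)$ we also have

$$|1-\zeta^2|=\frac{(1-r^2)|y|}{\operatorname{Re}y},\qquad|\operatorname{Im}y|=\frac{2r|\sin\phi|}{1+r^2-2r\cos\phi}\le\cot\frac{|\phi|}2\le\frac2{|\phi|}.$$

The second expression in (6) now gives

$$|S_N(s)|\le2+\frac{2|y|}{n\operatorname{Re}y}\le2+\frac2n+\frac4{n|\phi|\epsilon}\le3+\frac4{(\pi-\delta)\epsilon}.\qquad∎$$

## IV. Conclusions

Both trade-offs of [1] follow from writing the local sensitivity function as an average of scalar ones whose imaginary parts do not cancel. A single mode accounts for the instability caused by open right half plane poles and by imaginary axis poles of multiplicity three or more. The same mode produces the peak at a double imaginary axis pole. The optimal factor $4/\pi$ in the corrected bound is the limiting ratio of that mode's weight to the square root of its eigenvalue.
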